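# Finite-Window Bandits and Tests: The Exact Leading Constant for All Action and Outcome Alphabets

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider a learner with $K$ actions and $d$ outcomes that sees only its last $r$ action–outcome pairs. One of two hypotheses holds, and the learner should play the corresponding action as often as possible in the long run. We determine the optimal error exponent, including its leading constant, for all $K,d\ge2$ and all pairs of hypotheses with full support. If $w(y)$ is the log-likelihood ratio of a window $y$, the exponent is asymptotic to
$$\frac{K-1}{Kd-1}\cdot\frac1{2r}\sum_y|w(y)|.$$
This gives the exact asymptotic exponent of Robbins' finite-memory two-armed bandit for any two reward laws that have a common finite support and are known up to their order. We attain it with the *Scripted Challenge* rule, which randomizes at only two windows. A rank argument shows that no rule does better.

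## 1 Introduction

In the *two-armed bandit* problem, a learner repeatedly chooses one of two arms and observes a random reward. It does not know which arm is better. With perfect recall it can drive the fraction of wrong choices to zero.

Many learners see only a fixed stretch of their recent past, such as a stack of frames or a context of bounded length. Robbins (1956) asked how well one can do if each choice may depend only on the last $r$ actions and rewards.

Such a *window* is an awkward memory. The learner can write to it only by acting, every action comes with an outcome that it does not control, and every entry is erased after $r$ steps. For two Bernoulli arms, the best published rules we know have an error exponent of order $2^r$ (Geiger et al., 2021). Counting states only shows that the exponent is $O(4^r)$ (Cover & Hellman, 1970).

### 1.1 Our Contributions

We determine the optimal long-run error frequency $\mathrm{err}^*_r$ for controlled testing between two hypotheses, as formulated in Section 2. For a two-armed bandit whose arms have laws $P$ and $Q$ on $d$ outcomes, in unknown order, the result reads
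$$\log\frac1{\mathrm{err}^*_r}\sim\frac{(2d)^r}{(2d-1)\sqrt{2\pi r}}\Big(\frac1d\sum_x\log^2\frac{P(x)}{Q(x)}\Big)^{1/2}.\tag{1}$$

Section 3 presents the Scripted Challenge rule. It keeps an incumbent action until an exponentially long prescribed sequence of outcomes occurs. The prescribed windows form a checksum code, and they are ordered so that a wrong outcome can never move the learner ahead. Section 4 gives the matching lower bound, which holds even if the learner chooses its initial window.

For Bernoulli arms with *unknown* means, we obtain a single rule whose exponent is always within a factor $\sqrt2$ of (1). It attains (1) when the means sum to one.

### 1.2 Related Work

Isbell (1959) and Smith & Pyke (1965) improved Robbins' rule. Samuels (1968) showed that randomization improves these rules further. Closest to our work, Geiger et al. (2021) store information by replaying the oldest action, so that the actions cycle through a necklace. They conjecture that their policy is optimal, which (1) rules out for large $r$. We borrow the idea of cycling and apply it to actions and outcomes together.

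Hellman & Cover (1970) and Cover & Hellman (1970) solved the corresponding problems for automata that can rewrite their state freely. We use two of their ideas: extreme states that are left very rarely, and the balance of flow across level sets of the stationary likelihood ratio.

Our construction also uses the syndrome of a Hamming code and the joining of cycles into an Euler tour. The dimension count in the lower bound is that of the sequence form of a game (von Stengel, 1996).

## 2 Problem Formulation

There are $K\ge2$ actions and $d\ge2$ outcomes. A *letter* is a pair $(a,x)\in\Sigma=[K]\times[d]$, and $q=Kd$. Under hypothesis $H_h$, $h\in\{1,2\}$, action $a$ yields outcome $x$ with probability $P_h(x|a)>0$, independently of the past. Action $h$ is the correct one under $H_h$. We assume $P_1\ne P_2$. In a two-armed bandit, $K=2$ and $H_2$ arises from $H_1$ by swapping the arms.

A *window* is a word $y\in\Sigma^r$, oldest letter first. A *rule* assigns to each window a distribution of the next action, and it specifies a law for the initial window. Let $\mathrm{err}_h$ be the limiting expected fraction of steps with an action other than $h$, under $H_h$. Put $\mathrm{err}=\max_h\mathrm{err}_h$, and let $\mathrm{err}_r^*$ be its infimum over all rules.

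Functions on letters are extended additively to words. Define
$$w(a,x)=\log\frac{P_1(x|a)}{P_2(x|a)},\qquad \Lambda=\frac1r\sum_{y\in\Sigma^r}|w(y)|,\qquad\rho=\frac{K-1}{q-1}.$$
Let $\bar w$ and $\varsigma^2>0$ be the mean and variance of $w$ at a uniform letter. By the law of large numbers and the central limit theorem,
$$\Lambda\sim|\bar w|\,q^r\ \text{ if }\bar w\ne0,\qquad\Lambda\sim\varsigma\sqrt{2/(\pi r)}\;q^r\ \text{ if }\bar w=0.\tag{2}$$

Throughout, $r\to\infty$ and constants may depend on $K,d,P_1,P_2$. Let $\theta<1$ be the maximum of $1/2$ and all $P_h(x|a)$.

A *factor* of a word is a block of consecutive letters, and a *node* is a word of length $r-1$. We view a window as an edge from its first $r-1$ letters to its last $r-1$ letters, and say that it is *at* the latter node. A rule *aims at* the window $v\ell$ if it is at node $v$ and plays the action of the letter $\ell$. It then obtains either $v\ell$ or a *sibling*, which differs from $v\ell$ only in the last outcome.

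## 3 Scripted Challenge

The rule consists of two half-rules, one for each incumbent $h\in\{1,2\}$. Write $h'=3-h$. Each half-rule takes a nonconstant *score* $s:\Sigma\to\mathbb R$, and the two halves use opposite scores. *Homing* means playing $h$ repeatedly, with arbitrary outcomes. We set
$$g=\lceil\log^2r\rceil,\qquad k=g^2,\qquad L=\lfloor r^{1/3}\rfloor,\qquad m=\lceil\log\log r\rceil.$$

**The code.** The letter $(a,x)$ has *digit* $a-1+K(x-1)$, and its *residue* is the digit modulo $q-1$. The two letters with digits $0$ and $q-1$ are the *blanks*. A word of length $r$ is a *codeword* if its residues sum to one of $0,\dots,K-2$ modulo $q-1$. A letter $\ell$ *completes* a node $v$ if $v\ell$, or equivalently $\ell v$, is a codeword. A node is *full* if the blanks complete it.

**Lemma 3.1.** *The letters completing a node have distinct actions. If the node is not full, they miss exactly one action, called the spare action. For any prefix of length $r-j$, the fraction of continuations that give a codeword is within $q^{-j}$ of $\rho$.*

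After a wrong outcome, the learner will play spare actions until it meets a full node. There it aims to replace a nonzero residue by zero. This lowers the window in a lexicographic order, unless the rewriting passes from the most significant position to the least significant one. The next device provides an escape at that point.

**Laps.** A *ring* is a word indexed by $\mathbb Z_r$. A set $\Omega$ of rings is *pointed* if membership depends only on the positions of the blanks and no nontrivial rotation of a member is a member.

The *labels* are the nonzero vectors of $\mathbb F_2^m$. Starting at position $L+1$, we reserve four consecutive blocks of length $L$ for each label $\tau$: an interval $I_\tau$, a gap, an interval $I'_\tau$, and another gap. The middle position $c_\tau$ of the first gap is the *cut*. All these blocks lie before position $r/4$.

The *bit* of an interval is $1$ if digit $0$ occurs in it more often than digit $q-1$, and is $0$ otherwise. The *syndrome* of a ring $u$ is
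$$\sigma(u)=\sum_\tau\big(\mathrm{bit}(I_\tau)+\mathrm{bit}(I'_\tau)\big)\tau .$$
Given a pointed set $\Omega$, a ring $u$ is *good* if:

- (G1) it is a codeword;
- (G2) all rings within Hamming distance $4g$ of $u$ lie in $\Omega$;
- (G3) $\sigma(u)\ne0$, and in every interval the counts of the two blanks differ by more than $6g$;
- (G4) any $g$ cyclically consecutive letters contain every residue.

Let $u$ be good, with syndrome $\sigma$. It is *twisted* if its action at $c_\sigma$ is $h$. In that case $u^+$ is obtained from $u$ by exchanging the two blanks throughout $I_\sigma\cup I'_\sigma$. Otherwise $u^+=u$. The ring $u^+$ is good, has syndrome $\sigma$, and satisfies $u^{++}=u$.

Let $C(u,t)$ agree with $u^+$ on positions $1,\dots,t$ and with $u$ elsewhere. Reading it from position $t+1$ around to position $t$ gives a window $y(u,t)$ with *head* $t$. These $r$ windows form the *lap* of $u$. The laps of $u$ and $u^+$ form a *cycle* of length $r$ or $2r$. By (G4), no lap window has $g$ consecutive equal actions.

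**Lemma 3.2.** *Let $u,u'$ be good. Suppose $t,t'$ are within cyclic distance $3g$, and $C(u,t)$ and $C(u',t')$ differ in at most $3g$ positions. Then $\sigma(u)=\sigma(u')$. If moreover $t$ is within $3g$ of $c_{\sigma(u)}$, then both rings are twisted or neither is. The windows $y(u,t)$ are pairwise distinct.*

**Classes.** In a good ring, the first $k$ blanks after position $r/2$ are *free*, and the first blank after position $3r/4$ is the *anchor*. Choosing the free blanks in all ways gives a *class* of $2^k$ cycles, indexed by a $k$-dimensional cube. Cycles adjacent in the cube share a node. A class is *admitted* if one of its rings has score above $r^{0.4}$.

The *level* of a class is its syndrome $\sigma$, followed by the residues at positions $c_\sigma-1,c_\sigma-2,\dots,c_\sigma-r$. Levels are compared lexicographically.

**Lemma 3.3.** *All windows of admitted classes are codewords with score at least $r^{0.4}/2$. The set $\Omega$ can be chosen so that they include all but $o(q^r)$ of the codewords with positive score.*

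**The spine.** List the admitted classes by nondecreasing level. In each class, choose a cycle by drawing the free blanks of a fixed ring uniformly. Let $v$ be the node from which the lap of this ring writes its anchor, and let $b$ be the blank different from the anchor. We call $bvb$ the *visit* and $vb$ the *exit* of the class.

A *flag* consists of $3g$ copies of the letter $(h,1)$. A *filler* is a word of length $r$ with flags at its beginning, middle and end, and independent uniform letters elsewhere. The *spine* is the concatenation of:

1. the *trigger*, which has $r$ letters with action $h$ and uniform outcomes;
2. the letter $(h',1)$, followed by a filler;
3. the visits in order, each followed by a fresh filler;
4. $3g$ copies of $(h',1)$.

The *spine windows* are its factors of length $r$ after the trigger. A *deviation* is obtained by changing the last letter of a spine window. For an exit, only the outcome may be changed.

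A cycle is *blocked* if it contains a spine window, or a window reachable from a deviation by zero or more homing steps. A cycle of an admitted class is *used* if a path of unblocked cycles in the cube, endpoints included, joins it to the chosen cycle.

**Lemma 3.4.** *The spine can be chosen so that:*

*(a) its factors of length $\lambda=r-5g-1$ are distinct;*

*(b) no $g$ consecutive random letters of a filler have the same action;*

*(c) all but $o(q^r)$ windows of the admitted classes lie on used cycles.*

**The script.** The *script* is the sequence of spine windows, with an Euler tour of the used cycles of each class inserted just before its exit. The windows of these tours and the exits are the *targets*. Every target is a lap window of a good ring.

We divide the script into *pieces*. A tour together with its exit is one piece, and every other spine window is a piece by itself. The start nodes of these other spine windows are *guarded*.

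A window is *remote* if no target can be reached from it by zero or more homing steps. A window that is not remote leads to some target $y(u,t)$ in $j<g$ homing steps. We give it head $t-j$ and label $\sigma(u)$. Appendix A shows that these are well defined.

> **Algorithm 1: Scripted Challenge, half-rule $h$**
>
> At window $y$, apply the first line that fits.
>
> 1. If $y$ is the trigger, play $h'$ with probability $\varepsilon_h$, and $h$ otherwise.
> 2. If $y$ is in the script, aim at the next script window.
> 3. If $y$ is at a guarded node, play $h$, unless the spine continues with action $h$. In that case play $h'$.
> 4. If $y$ is remote, play $h$.
> 5. If $y$ has label $\sigma$ and head $c_\sigma-1$, play $h'$.
> 6. If $y$ is at a full node, play action $1$. Otherwise play the spare action.

Let $V_h$ consist of the windows that half-rule $h$ can reach, starting from any window that ends in $3g$ actions $h$, before it plays the last action of its script. That last action leads into $V_{h'}$. Scripted Challenge uses half-rule $h$ on $V_h$ and plays action $1$ elsewhere.

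**Error Analysis.** We first show that failures never help. A *home* window is one whose actions are all $1$ or all $2$.

**Lemma 3.5.** *If the half-rule aims at a script window and misses it, the next script window aimed at either lies in an earlier piece or is aimed at from the trigger. From a remote window outside the script, no script window is aimed at before the trigger is reached.*

**Lemma 3.6.** *The sets $V_1$ and $V_2$ are disjoint. From any window, some sequence of $O(r)$ outcomes leads to a home window.*

Together, these lemmas determine the rate at which each incumbent is replaced.

**Theorem 3.7.** *Use the score $w$ for $h=2$ and $-w$ for $h=1$. For suitable $\varepsilon_1,\varepsilon_2>0$ and every initial window, Scripted Challenge satisfies*
$$\mathrm{err}\le\exp\big(-(1-o(1))\rho\Lambda/2\big).$$

**Corollary 3.8.** *There is a rule depending only on $r$ with the following property. For all Bernoulli arms with means $1>p_1>p_2>0$, in either order,*
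$$\log\frac1{\mathrm{err}}\ge(1-o(1))\frac{(\alpha+\beta)4^r}{6\sqrt{2\pi r}},\qquad\alpha=\log\frac{p_1}{p_2},\quad\beta=\log\frac{1-p_2}{1-p_1}.$$

## 4 Error Lower Bound

The density $\rho$ of the code cannot be improved. The following theorem is proved in Appendix B.

**Theorem 4.1.** *Uniformly over all rules and initial laws, $\mathrm{err}\ge\exp(-(1+o(1))\rho\Lambda/2)$. Consequently,*
$$\log(1/\mathrm{err}_r^*)\sim\rho\Lambda/2 .$$

By (2), the exponent has order $q^r$ when $\bar w\neq0$ and order $q^r/\sqrt r$ when $\bar w=0$. Swapping two arms always gives $\bar w=0$, and this yields (1).

For Bernoulli arms, (1) equals $\sqrt{\alpha^2+\beta^2}\,4^r/(6\sqrt{\pi r})$. Hence Corollary 3.8 loses at most a factor $\sqrt2$, and loses nothing when $p_1+p_2=1$.

## 5 Conclusion

We determined the leading term of the optimal error exponent for finite-window learners facing two hypotheses, for all finite action and outcome alphabets. A fraction $(K-1)/(Kd-1)$ of the windows can be used to accumulate evidence, and no larger fraction can.

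Our results concern the long-run limit, and the optimal rule mixes extremely slowly. It remains open whether one rule can attain (1) for all reward laws simultaneously, and what the constant is for more than two hypotheses.

## A Scripted Challenge Analysis

**Proof of Lemma 3.1.** The completing residues form a cyclic interval of length $K-1$. If it avoids $0$, the completing digits are $K-1$ consecutive integers. Otherwise they are $K$ consecutive integers modulo $q$. Since $K$ divides $q$, the actions are distinct in both cases.

The residue of a uniform letter has law $(1-1/q)\,\mathrm{Unif}+(1/q)\delta_0$. A sum of $j$ such residues therefore has law $(1-q^{-j})\mathrm{Unif}+q^{-j}\delta_0$. ∎

**Proof of Lemma 3.2.** In an interval at distance more than $3g$ from $t$, each of $C(u,t)$ and $C(u',t')$ has had all or none of its blanks exchanged. By (G3), the two rings have the same bit there.

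Suppose first that every interval is at such a distance. The syndrome of $C(u,t)$ is $0$ if $u$ is twisted and $t$ lies between $I_{\sigma(u)}$ and $I'_{\sigma(u)}$. Otherwise it is $\sigma(u)$. The same holds for $C(u',t')$, which has the same syndrome. If this common syndrome is nonzero, it equals both $\sigma(u)$ and $\sigma(u')$. If it is zero, both equal the label of the gap containing $t$. This also proves the claim about twisting.

Suppose instead that $t$ is within $3g$ of an interval with label $\tau$. The intervals of the other labels show that $\sigma(u)-\sigma(u')\in\{0,\tau\}$. If one syndrome is $\tau$, so is the other, because both are nonzero. If neither is $\tau$, neither lap alters $I_\tau$ or $I'_\tau$. Then (G3) applies there too, and the syndromes agree.

Finally, let $y(u,t)=y(u',t')$. Since $\Omega$ is pointed, $t=t'$ and $C(u,t)=C(u',t)$. The syndromes and the letters at the cut then agree, so $u=u'$. ∎

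**Proof of Lemma 3.3.** Within a class, residues are constant and scores vary by $O(k+L)$. This gives the first claim.

For $j=0,1,2$, let $Z_j(u)=\sum_{t:\,u_t\text{ blank}}e^{2\pi iL^jt/r}$. Let $\vartheta(u)\in(\mathbb R/\mathbb Z)^3$ be the vector of their phases. Rotating $u$ by $n$ positions adds $n(1,L,L^2)/r$ to $\vartheta(u)$.

For $n\not\equiv0$, this vector has a coordinate at distance at least $1/(2L)$ from the integers. Indeed, let $x\ge1/r$ be the distance of $n/r$ from the integers. If the first two coordinates are closer than $1/(2L)$, then the third is at distance $L^2x\ge1/(2L)$.

These vectors lift to a lattice in $\mathbb R^3$. Its open Voronoi cell $U$ has volume $1/r$, is convex, and contains a ball of radius $1/(4L)$ about the origin. For a uniform $\zeta\in(\mathbb R/\mathbb Z)^3$, let $\Omega$ consist of the rings with all $Z_j\ne0$ and $\vartheta\in\zeta+U$. This set is pointed.

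If all $|Z_j(u)|\ge r^{0.45}$, changing $4g$ letters moves $\vartheta(u)$ by $o(1/L)$. By convexity, $u$ then satisfies (G2) with probability $(1-o(1))/r$ over $\zeta$.

For a uniform ring, each of the following has probability $o(1)$:

- Some interval violates the margin in (G3). This has probability $O(2^mg/\sqrt L)$.
- The margins hold and the syndrome is zero. This has probability at most $2^{-m}$.
- (G4) fails. This has probability at most $rq(1-1/q)^g$.
- Some $|Z_j|<r^{0.45}$, or $|s(u)|\le r^{0.4}$. This follows from the central limit theorem.

So for some $\zeta$, the number of good rings with score above $r^{0.4}$, multiplied by $r$, is at least the number of codewords with positive score minus $o(q^r)$. Their laps are disjoint by Lemma 3.2. ∎

**Proof of Lemma 3.4.** We use the following form of the local lemma (Alon & Spencer, 2016; Haeupler et al., 2011). Suppose each bad event depends on at most four of a family of independent variables, and the bad events depending on any one variable have total probability at most $1/100$. Then with positive probability no bad event occurs. Conditioning on this at most doubles the probability of any event that depends on at most four variables. This is the asymmetric local lemma with weights $2\Pr(E)$.

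Our variables are the trigger, the fillers and the chosen cycles. The bad events are that two given factors of length $\lambda$ coincide, and that a given filler violates (b).

*Occurrences of a fixed word.* Fix a word of length $\lambda$, and a position relative to the visits. The factor at this position contains some number $j$ of letters of the node $v$, and at least $\lambda-j-9g-2$ uniform letters. Each node is a candidate for at most two classes, and a class chooses it with probability at most $2^{-k}$. Summed over the classes, the probability that the factor equals the fixed word is therefore at most
$$2\cdot2^{-k}q^{r-1-j}\cdot q^{-(\lambda-j-9g-2)}.$$
The $O(r)$ factors near the two ends of the spine each match with probability at most $2^{-r/2}$. So the expected number of occurrences of any fixed word is at most $\xi=r\,q^{O(g)}2^{-k}$. This is smaller than every negative power of $r$.

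*Parts (a) and (b).* Every factor of length $\lambda$ contains at least $g$ random letters, counting free blanks. Each takes any given value with probability at most $1/2$. Revealing letters from left to right shows that two given factors coincide with probability at most $2^{-g}$.

A factor shares a variable with $O(r)$ other factors. Its total probability of coinciding with the remaining ones is at most $\xi$. A filler violates (b) with probability at most $rK^{1-g}$. The total per variable is thus $O(r^22^{-g}+r\xi)=o(1)$, and the local lemma applies.

*Part (c).* Lap windows have no run of $g$ equal actions, so blocking involves fewer than $g$ homing steps. A spine window with more than $2g$ letters outside the visits contains $2g+1$ consecutive actions $h$. Neither it nor its deviations can block anything. Any other spine window lies within a visit and an adjacent flag, so it depends only on that visit.

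We claim that a visit $bvb$ blocks no cycle of its own class. Place a potentially blocking window on the ring in the alignment inherited from $v$. By (G2), this is the only alignment in which it could belong to the class.

A spine window has $b$ at the anchor. A deviation made at or after the second $b$ has a letter with the action of $b$ there. The class has the other blank at the anchor, and the two blanks have different actions. A deviation made earlier has a wrong letter within $2g+1$ positions of the anchor, where all windows of the class agree. These letters survive fewer than $g$ homing steps, which proves the claim.

Now draw a second uniform cycle in each class $i$. Join the chosen cycle to it by changing coordinates in order. Let $B_{ij}$ be the event that visit $j\ne i$ blocks a cycle on this path. It depends on three variables.

A blocked cycle shares a factor of length $\lambda$ with the spine, and a cycle has at most $2r$ such factors. Hence $\sum_j\Pr(B_{ij})\le2r(k+1)\xi=o(1)$. Conditioning on (a) and (b) at most doubles this sum. So the expected fraction of unused cycles is $o(1)$, uniformly over the classes, and some spine satisfies (a)–(c). ∎

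**Heads and labels.** Suppose a window leads to the target $y(u,t)$ in $j<g$ homing steps. Placed on the ring with head $t-j$, it differs from $C(u,t)$ in fewer than $g$ positions. By (G2), this ring and its Hamming neighbors lie in $\Omega$. Hence the head is unique.

It follows that two non-remote siblings have the same head, and that the head advances by one between consecutive non-remote windows. By Lemma 3.2, the label is unique and is unchanged in both situations.

**Proof of Lemma 3.5.** We first follow a deviation under homing. After $j<5g$ steps, its node begins with $\lambda$ letters of the spine and still contains the changed letter. By Lemma 3.4(a), this is not a node of the spine.

After $j\ge5g$ steps, the node ends in $5g$ actions $h$. By Lemma 3.4(b) and (G4), the only such guarded node is the one at the end of the trigger, where line 3 plays $h$. Thus homing from a deviation meets no spine window. It meets no used cycle either, since those are unblocked. So deviations are remote, and from a deviation the half-rule plays $h$ until it reaches the trigger.

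It also follows that the script windows are distinct and that no two are siblings. For two targets, use Lemma 3.1. If one of them is a spine window, its siblings are deviations.

Next we examine lines 3–5.

- Line 3 produces a deviation.
- Line 4 produces a remote window and aims at no target. It aims at no other script window either, because the node is not guarded.
- Line 5 produces a remote window. Playing $h$ at the cut can lead to a target, whose ring is then twisted. If playing $h'$ could also lead to a target by homing, that ring would have the same syndrome and be untwisted. This contradicts Lemma 3.2.

So once one of these lines is used, no script window is aimed at before the trigger. This proves the second claim. It also proves the first claim when the missed window belongs to the spine.

It remains to consider a missed target $z_0$, followed only by steps of line 6. The label $\sigma$ stays fixed. No position written after the miss is $c_\sigma$, so these positions have increasing significance in the level.

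Spare actions produce no codeword. At a full node, action $1$ aims at the codeword ending in digit $0$. Let $z_1,z_2,\dots$ be the codewords aimed at in this way, with levels computed using $\sigma$. Consider the moment when $z_{i+1}$ is aimed at.

- If the current window is a codeword, it is $z_i$. Then $z_{i+1}$ only replaces one residue by $0$, so its level is not higher.
- Otherwise the oldest letter does not complete the full node, so its residue is nonzero. The word $z_{i+1}$ replaces this residue by $0$, and elsewhere differs from $z_i$ only at less significant positions. So its level is strictly lower.

The second case holds for $i=0$. Any target among $z_1,z_2,\dots$ therefore lies in an earlier piece than $z_0$. ∎

**Proof of Lemma 3.6.** A *long run* consists of $3g$ consecutive actions $1$, or $3g$ consecutive actions $2$.

Half-rule $h$ plays $h'$ only at nodes of the spine and at non-remote windows. Outside the final part of the spine, these end in fewer than $g$ actions $h'$. In the final part, line 3 plays $h$. So no long run of $h'$ is completed before the last action of the script. If a window of $V_h$ contains a long run, its most recent one is therefore a run of $h$.

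Now take a window of $V_h$ without a long run, and trace back its fewer than $3g$ latest homing steps. It shares a factor of length $r-5g$ with a target or with the spine. A spine factor of this length without a long run has all but $O(g)$ of its letters in one visit. In either case, Lemma 3.3 shows that the window has score at least $r^{0.4}/2-O(g)>0$. The two halves use opposite scores, so $V_1\cap V_2=\emptyset$.

For the second claim, choose outcomes that miss every script window. Line 6 can be used at most $r$ times in a row, because the head advances towards the cut. After that the rule homes. It is interrupted at most once by line 3, within the first $5g$ steps. A window outside $V_1\cup V_2$ enters that set within $3g$ steps. ∎

**Proof of Theorem 3.7.** Take $\varepsilon_h\le1/2$. By Lemma 3.6, and because the scripts connect the two homes, the chain has a unique stationary law $\pi_j$ under $H_j$. Let $y_h$ be the trigger of half-rule $h$. Let $p_j(h)$ be the product of the $H_j$-probabilities of the outcomes in its script.

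*Replacement rates.* Fix $h$ and $j$. Let $F_i$ be the stationary rate at which piece $i$ is completed, with $F_0=\varepsilon_h\pi_j(y_h)$. Let $\kappa_i$ be the product of the outcome probabilities in piece $i$.

The chain arrives from the other half at a remote window outside the script. Indeed, that window has a long run of $h'$ followed by a long run of $h$. By Lemma 3.5, there are only two ways to start an attempt at piece $i$.

- The attempt starts from piece $i-1$, or from the trigger if $i=1$. This has rate $F_{i-1}$ and success probability $\kappa_i$.
- The attempt follows a miss in a later piece. Piece $i$ must be completed between any two such attempts, so they have rate at most $F_i$. Each succeeds with probability at most $\theta$.

Hence $F_{i-1}\kappa_i\le F_i\le F_{i-1}\kappa_i/(1-\theta)$. The number of pieces is at most the length of the spine, which is $O(r+rq^r2^{-k})=o(\Lambda)$. The flow from $V_h$ to $V_{h'}$ is therefore $\varepsilon_h\pi_j(y_h)p_j(h)e^{o(\Lambda)}$, uniformly in $\varepsilon_1,\varepsilon_2$. The two flows are equal, so
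$$\frac{\pi_j(y_2)}{\pi_j(y_1)}=\frac{\varepsilon_1}{\varepsilon_2}A_je^{o(\Lambda)},\qquad A_j=\frac{p_j(1)}{p_j(2)}.\tag{3}$$

*Evidence in a script.* Along a closed walk, the sum of $w$ over the letters written equals $1/r$ times its sum over the windows. By Lemmas 3.3 and 3.4, the used windows are all but $o(q^r)$ of the codewords with positive score.

For uniform $y$, we have $(\mathbb Ew(y)^2)^{1/2}=O(\mathbb E|w(y)|)$. By Cauchy–Schwarz, any $o(q^r)$ windows thus contribute $o(r\Lambda)$ to $\sum|w(y)|$. Changing the last $g$ letters alters $w(y)$ by $O(g)$, and can alter the sign of $s(y)$ for only $o(q^r)$ windows. Lemma 3.1 with $j=g$ now gives
$$\log\frac{p_1(h)}{p_2(h)}=\frac\rho r\sum_{y:\,s(y)>0}w(y)+o(\Lambda).\tag{4}$$
With the stated scores, $\log(A_2/A_1)=(1+o(1))\rho\Lambda$.

*The error.* Only the triggers leave the home windows. By Lemma 3.6, the other windows therefore have stationary mass at most $(\varepsilon_1+\varepsilon_2)e^{O(r)}$. Every home window of $h$ reaches $y_h$ in $r$ steps with probability $e^{-O(r)}$. Thus
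$$\mathrm{err}_1\le e^{O(r)}\big(\pi_1(y_2)/\pi_1(y_1)+\varepsilon_1+\varepsilon_2\big),$$
and symmetrically for $\mathrm{err}_2$.

Choose $\varepsilon_1/\varepsilon_2=(A_1A_2)^{-1/2}$ and $\varepsilon_1,\varepsilon_2\le\exp(-(q+1)^r)$. By (3), $\mathrm{err}\le(A_1/A_2)^{1/2}e^{o(\Lambda)}$. ∎

**Proof of Corollary 3.8.** For $h=2$, let $s=1$ on successes of arm 1 and failures of arm 2, and $s=-1$ otherwise. Obtain the other half-rule by swapping the arms. Then $A_1A_2=1$ for all means, so we may take $\varepsilon_1=\varepsilon_2=\exp(-5^r)$.

We have $w=\frac{\alpha+\beta}2s+\frac{\alpha-\beta}2e$, where $e=1$ on arm 1 and $e=-1$ on arm 2. At a uniform letter, $s$ and $e$ are independent fair signs. So (4), for $h=2$, is asymptotic to
$$\frac1{3r}\cdot\frac{\alpha+\beta}2\cdot4^r\sqrt{\frac r{2\pi}},$$
and it has the opposite sign for $h=1$. The rest of the preceding proof is unchanged. ∎

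## B Proof of the Error Lower Bound

Fix a rule and $0<\eta\le1/2$, and put $N=q^r$. Add a state $*$ to the chain. Every window moves to $*$ with probability $\eta$, and $*$ moves to the initial law. The reachable states are the same under both hypotheses, and the chain is irreducible on them.

Let $\pi_1,\pi_2$ be the stationary laws, so that $\pi_1(*)=\pi_2(*)$. Put $f=\log(\pi_1/\pi_2)$ and $D=\max f-\min f$.

The *flow* $F_h(\gamma)$ of a walk $\gamma$ is the stationary probability of following it under $H_h$. A contiguous part of a walk has at least the flow of the whole. Every transition out of a window has probability at most $\theta$.

Let $b_i=\min f+ir^2$. For each $i\ge1$ with $b_i<\max f$, define the *strip* $S_i=\{b_{i-1}<f\le b_i\}$. A strip is *thin* if $|S_i|\le r^3$ and $*\notin S_i$. At most $N/r^3+1$ strips are not thin.

For a thin strip, let $\gamma_i$ be a shortest walk of maximal $F_1$-flow from $\{f\le b_{i-1}\}$ to $\{f>b_i\}$. Let $\gamma_i'$ be a shortest walk of maximal $F_2$-flow in the opposite direction. Both walks are simple and have their interiors in $S_i$. Write $w(\gamma)$ for the sum of $w$ over the letters appended along $\gamma$.

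**Lemma B.1.** *For every thin strip, $r^2\le w(\gamma_i)-w(\gamma_i')+O\big(r+|S_i|\log r/r\big)$.*

*Proof.* A *crossing* is a walk from one side of the strip to the other with interior in $S_i$. Upward and downward crossings alternate, so under $H_h$ they have the same total flow $\Phi_h$.

A crossing is determined by its endpoints, its last interior window, and every $r$-th interior window starting with the first. So at most $(N+1)^2r^{3(t/r+2)}$ crossings have $t$ interior states.

Erasing loops shows that each such upward crossing has $F_1$-flow at most $F_1(\gamma_i)\theta^{(t-|S_i|)_+}$. Summing over $t$ gives $\Phi_1\le e^{E}F_1(\gamma_i)$, with $E=O(r+|S_i|\log r/r)$. Also,
$$\Phi_2\ge F_2(\gamma_i)\ge F_1(\gamma_i)e^{-b_{i-1}-w(\gamma_i)}.$$
Hence $\log(\Phi_1/\Phi_2)\le b_{i-1}+w(\gamma_i)+E$. In the same way, downward crossings give $\log(\Phi_1/\Phi_2)\ge b_i+w(\gamma_i')-E$. ∎

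**Lemma B.2.** *A deterministic strategy for $j$ steps can produce a set of $d^j$ words in $\Sigma^j$. The indicator vectors of these sets span a space of dimension $D_j\le\rho q^j+1$.*

*Proof.* Given the first action, the vector consists of $d$ vectors of depth $j-1$ with equal coordinate sums. So $D_j\le K\big(dD_{j-1}-(d-1)\big)$, with $D_0=1$. By induction, $D_j\le\rho q^j+1-\rho$. ∎

Fix $j$. Let $c=\min P_h(x|a)/(2K)$, and choose $J$ with $\theta^J<c^j$. Let $Y$ consist of the interior windows of all $\gamma_i$, omitting the last $J+j$ of each.

**Lemma B.3.** *If $v\in\Sigma^{r-j}$ has no period of length at most $J$, then at most $D_j$ windows of $Y$ end in $v$.*

*Proof.* Order these windows by strip, and within a strip by position on the walk. For such a window $y$, let $\omega(y)\in\Sigma^j$ be the next $j$ letters of its walk.

Consider the strategy that starts at $y$ and plays the actions of $\omega(y)$ as long as the outcomes agree with $\omega(y)$. After a disagreement, it plays a most probable action of the rule. Let $T(y)$ be the set of words it can produce. Clearly $\omega(y)\in T(y)$.

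We show that $\omega(y')\notin T(y)$ whenever $y'$ comes after $y$. The indicator vectors of the sets $T(y)$ are then linearly independent, and Lemma B.2 applies.

Suppose that $\omega(y')\in T(y)$, with $y$ on $\gamma_i$. The windows $v\omega(y)$ and $v\omega(y')$ are distinct, so $\omega(y')$ first differs from $\omega(y)$ in an outcome. Let $\phi$ be the $F_1$-flow of $\gamma_i$ up to that step, multiplied by the probability of the action played there.

The detour to $v\omega(y')$ has flow at least $\phi c^j$. Following $\gamma_i$ for at least $J$ more steps has flow at most $\phi\theta^J<\phi c^j$. There are two cases.

- If $y'$ is in a higher strip, so is $v\omega(y')$. The detour then crosses $S_i$ with more flow than $\gamma_i$.
- If $y'$ is on $\gamma_i$, it comes more than $J$ steps after $y$, since $v$ has no short period. Taking the detour and rejoining $\gamma_i$ then increases the flow.

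Both cases contradict the choice of $\gamma_i$. ∎

**Proof of Theorem 4.1.** Constants may now depend on $j$. All but $O(r)$ of the letters appended along $\gamma_i$ lie in exactly $r$ of its windows in $Y$. So
$$w(\gamma_i)=\frac1r\sum_{y\in Y\cap S_i}w(y)+O(r).$$

Windows ending in the same $v$ have values of $w$ within $O(1)$ of each other. Only $O(1)$ words $v$ have a period of length at most $J$. There are at most $D/r^2$ strips. Lemma B.3 therefore gives
$$\sum_iw(\gamma_i)\le\frac{\rho+q^{-j}}r\sum_yw(y)_++O\Big(\frac{N+D}r\Big).$$
Exchanging the hypotheses and reversing the order of the strips gives the same bound for $-\sum_iw(\gamma'_i)$, with $(-w(y))_+$ in place of $w(y)_+$.

Now sum Lemma B.1 over the thin strips, which cover all but $O(N/r)$ of the range of $f$. This yields
$$D\le(\rho+q^{-j})\Lambda+O\Big(\frac{N\log r+D}r\Big).$$
By (2), $N\log r/r=o(\Lambda)$. Since $j$ is arbitrary, $D\le(1+o(1))\rho\Lambda$, uniformly in the rule, its initial law and $\eta$.

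Let $a_h$ be the probability of playing action $1$ under $\pi_h$, conditioned on the state being a window. Let $\delta$ be the larger of the two corresponding error probabilities. Then $a_1\ge1-\delta$ and $a_2\le\delta$. By the definition of $f$,
$$a_1\le e^{\max f}a_2,\qquad1-a_2\le e^{-\min f}(1-a_1).$$
Multiplying these inequalities gives $(1-\delta)^2\le e^D\delta^2$, so $\delta\ge1/(1+e^{D/2})$.

The conditioned laws are the occupation measures of the original chain, discounted by the factor $1-\eta$. As $\eta\to0$, they converge to its long-run averages, so $\delta\to\mathrm{err}$. This proves the lower bound, and Theorem 3.7 matches it. ∎
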